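# On the smoothness of nonlinear system identification after eliminating the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulation error of a non-contractive model can have a Lipschitz constant that grows exponentially with the data length. We ask how much of this irregularity remains once the error is minimized over the initial state. We answer the question for all autonomous Lipschitz models with one state and for stationary data with Gaussian concentration. Wherever the model fits better than a constant predictor, the minimized cost converges locally uniformly to a function with modulus of continuity $1/\log(1/\delta)$. No stability, hyperbolicity or shadowing is assumed. The same estimate applies to multiple shooting with intervals of length $m$ and continuity constraints enforced to a tolerance $\varepsilon$. On long records, its optimal cost is within $C/(\sqrt m+\log(1/\varepsilon))$ of the single shooting optimum. The logistic map attains both bounds up to constants. With two states, even continuity fails.

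## 1 Introduction

Output error estimation selects the model whose simulated output is closest to the measurements. Its classical analysis rests on uniform convergence of the cost function, which is proved under stability assumptions [1].

Ribeiro, Tiels, Umenberger, Schön and Aguirre [2] studied what happens without stability. If the state map has Lipschitz constant $L_h>1$, their bounds for the Lipschitz constants of the cost and its gradient are $\mathcal O(L_h^{2N})$ and $\mathcal O(L_h^{3N})$, where $N$ is the data length. They display the resulting jagged cost for the logistic map. As a remedy they use multiple shooting [3], which simulates short intervals joined by equality constraints, and they show that it has the same global solutions as the original problem.

Two questions remain. The plots in [2] vary the parameter while the initial states stay fixed, but the optimization problem ranks parameters by their cost *after* minimization over the initial states. How smooth is that function? Also, a solver meets the constraints only up to a tolerance, and a chaotic trajectory with many small jumps need not be close to any exact trajectory. Does the equivalence with the original problem survive on long records? The questions are related, since an exact trajectory for one parameter is a trajectory with small jumps for a nearby parameter.

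This paper gives sharp answers to both for models with one state and no input. First, we show that the minimized cost has, asymptotically, a logarithmic modulus of continuity that does not depend on $N$ (Theorem 1). Second, we bound the effect of relaxing the constraints in terms of the interval length and the tolerance (Theorem 2). The logistic map shows that neither bound can be improved (Theorem 3).

The closest earlier results are those of McGoff and Nobel [4], [5]. They prove that the minimized cost converges for very general models and characterize its limit, but give no rate or modulus of continuity. Schiller and Müller [6] compare fixed and free initial states, with sufficient conditions based on incremental stability. Section 6 continues this comparison and identifies the ideas borrowed in the proofs.

## 2 Prediction error methods

### 2.1 Model and data

We consider the output error model

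$$x_k=h_\theta(x_{k-1}),\qquad \hat y_k=g_\theta(x_k),$$

with state in $X=[0,1]$ and parameter in a compact set $\Theta\subset\mathbb R^{N_\theta}$. Its cost function is

$$V_N(\theta,x_0)=\frac1N\sum_{k=1}^N(y_k-\hat y_k)^2. \tag{1}$$

Two assumptions are in force throughout.

**Assumption 1.** The maps $h_\theta:X\to X$ and $g_\theta:X\to[-L,L]$ are $L$-Lipschitz in $x$ and in $\theta$, where $L\ge2$.

**Assumption 2.** The data $(y_k)_{k\in\mathbb Z}$ are stationary and ergodic, with mean $\mu$ and variance $\nu$. There is $K$ such that, for every $n$ and every $\Phi=\Phi(y_1,\dots,y_n)$ that is 1-Lipschitz in each argument,

$$\mathbb P(|\Phi-\mathbb E\Phi|>t)\le 2e^{-t^2/(Kn)},\qquad t>0. \tag{2}$$

Inequality (2) holds for Gaussian white noise and is preserved, with a new $K$, by sums of independent processes. It also holds for Lipschitz observations of many chaotic systems, including Bernoulli shifts and aperiodic uniform Young towers with exponential tails [7, Theorems 2.1 and 3.1]. One example is the stationary logistic signal $\sin^2(2^k\pi\omega)$, with $\omega$ uniform on $[0,1]$, observed with or without Gaussian noise. The data need not come from the model.

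### 2.2 Initial conditions

Eliminating the initial state gives the *profile cost*

$$W_N(\theta)=\min_{x_0\in X}V_N(\theta,x_0).$$

The sequences $N\,\mathbb EW_N$ and $N\min_{x_0}\mathbb EV_N$ are superadditive. Hence the limits

$$W(\theta)=\lim_{N\to\infty}\mathbb E\min_{x_0}V_N(\theta,x_0),\qquad \overline W(\theta)=\lim_{N\to\infty}\min_{x_0}\mathbb EV_N(\theta,x_0)$$

exist and equal the corresponding suprema over $N$. We work on

$$\Theta_+=\{\theta\in\Theta: W(\theta)<\overline W(\theta)\},$$

the set where it pays to choose the initial state after seeing the data.

Since $\overline W\ge\nu$, this set contains every parameter at which the model fits better than the best constant predictor. In particular, suppose the data are a stationary model output of positive variance plus independent zero-mean noise of variance $\sigma^2$. Then $W\le\sigma^2<\nu$ at the true parameter, which therefore lies in $\Theta_+$.

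## 3 Smoothness of the profile cost

As a supremum of continuous functions, $W$ is lower semicontinuous. The difficulty is to show that a good fit cannot be destroyed by a small change of the parameter.

**Theorem 1.** *The set $\Theta_+$ is open in $\Theta$. For every compact $S\subset\Theta_+$ there is a constant $C$ such that:*

*(a) For $\theta,\theta'\in S$ with $0<\|\theta-\theta'\|<1$,*

$$|W(\theta)-W(\theta')|\le \frac{C}{\log(1/\|\theta-\theta'\|)}.$$

*(b) For $\theta\in S$ and $N\ge1$, we have $0\le W(\theta)-\mathbb EW_N(\theta)\le C/\sqrt N$.*

*(c) Almost surely, $\sup_{\theta\in S}|W_N(\theta)-W(\theta)|\to0$.*

**Proof.** See Appendices B and C.

By (a) and (c), the observed function $W_N$ obeys the modulus in (a) up to an error that vanishes uniformly. Its minimum value over $S$ can therefore be approximated on a parameter grid whose size does not grow with $N$.

The informal reason is as follows. For $\theta\in\Theta_+$, a good trajectory must keep adapting to the data, which requires exponentially many alternatives. On an interval, alternatives arise only when short intervals are stretched over long ones. This stretching also allows pieces of trajectories to be joined exactly. Joining can fail only after a long period with few alternatives, and the model fits badly during such a period.

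## 4 Multiple shooting

### 4.1 Formulation with inexact constraints

Split the record into intervals of length $m$, the last possibly shorter. On the $i$-th interval, simulate the model from its own initial state $x_0^i\in X$, and let $x^i_{\rm end}$ be the final state. Let $W_N^{m,\varepsilon}(\theta)$ be the least value of the mean squared error over the whole record, subject to

$$|x^i_{\rm end}-x_0^{i+1}|\le\varepsilon\quad\text{for all } i.$$

For $\varepsilon=0$ this is the problem in [2], and $W_N^{m,0}=W_N$. For $\varepsilon=1$ the constraints are void.

### 4.2 Properties of the optimal cost

**Theorem 2.** *For every compact $S\subset\Theta_+$ there is a constant $C$ such that, for all $\theta\in S$, $m\ge1$, $0<\varepsilon\le1$ and $N\ge m+\log^2(1/\varepsilon)$,*

$$0\le \mathbb E\big[W_N(\theta)-W_N^{m,\varepsilon}(\theta)\big]\le\frac{C}{\sqrt m+\log(1/\varepsilon)}.$$

*Almost surely, the same bound holds for $\limsup_{N}\sup_{\theta\in S}(W_N-W_N^{m,\varepsilon})$.*

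**Proof.** See Appendix C.

For a prescribed accuracy in the cost, neither the interval length nor the tolerance has to change with $N$. The bound also compares the two design parameters: a tolerance $\varepsilon$ gives the same guarantee as unconstrained intervals of length $\log^2(1/\varepsilon)$.

## 5 Examples

### 5.1 The logistic map

Take $h_\theta(x)=\theta x(1-x)$, $g_\theta(x)=x$ and $\Theta=[0,4]$. Let $\theta_c\approx3.6786$ solve $(\theta-2)^2(\theta+2)=16$. At this parameter the last two chaotic bands merge.

**Theorem 3.** *Suppose that $\mu\ge3/8$ and $y_k=\bar y_k+v_k$, where $v$ is Gaussian white noise of variance $\sigma^2>0$, independent of $\bar y$. Then there is $c>0$ such that:*

*(a) $[\theta_c,4]\subset\Theta_+$.*

*(b) For all sufficiently small $\delta>0$,*

$$W(\theta_c)-W(\theta_c+\delta)\ge \frac{c}{\log(1/\delta)}.$$

*(c) For all $m\ge1$ and $0<\varepsilon\le1$,*

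$$\liminf_{N\to\infty}\mathbb E\big[W_N(\theta_c)-W_N^{m,\varepsilon}(\theta_c)\big]\ge\frac{c}{\sqrt m+\log(1/\varepsilon)}.$$

**Proof.** See Appendix D.

Thus $W$ is continuous on all of $[\theta_c,4]$, across every periodic window, but it is not Hölder continuous of any order. Taking $\varepsilon=1$ in (c) gives $W(\theta_c)-\mathbb EW_m(\theta_c)\ge c/\sqrt m$, so Theorem 1(b) is sharp too.

At $\theta_c$ a trajectory alternates between two bands and can never change its phase. On a window of length $n$, the noise favors one phase by about $\sqrt n$ in total squared error. A jump of size $\varepsilon$ permits a change of phase, at the price of about $\log(1/\varepsilon)$ steps near the unstable fixed point. Changing phase becomes profitable when $n$ is of order $\log^2(1/\varepsilon)$, and then saves about $1/\log(1/\varepsilon)$ per sample.

### 5.2 The role of the hypotheses

The restriction to $\Theta_+$ cannot be removed. Take $h_\theta(x)=\theta x$, $g_\theta(x)=x$, $\Theta=[0,1]$ and $0<\mu\le1$. Then $W(1)=\nu$, while $W(\theta)=\nu+\mu^2$ for $\theta<1$.

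Neither can the restriction to one state. For $\theta\in[0,1]$, consider the following model on $[0,1]^2$:

$$x_k=4x_{k-1}(1-x_{k-1}),\qquad a_k=\theta a_{k-1},\qquad \hat y_k=\tfrac12+\tfrac{1+a_k}{2}\big(x_k-\tfrac12\big).$$

Let the data be the noiseless logistic signal of Section 2.1, so that $\nu=1/8$. Choosing $x_0=y_0$ and $a_0=0$ gives $W\le1/32$, hence $\Theta_+=[0,1]$. Choosing $a_0=1$ gives $W(1)=0$. For $\theta<1$ we have $a_k\to0$, so

$$W(\theta)\ge\mathbb E\operatorname{dist}(y_1,[\tfrac14,\tfrac34])^2>0.$$

The profile cost therefore jumps at the true parameter.

## 6 Comparison with earlier approaches

The bounds in [2] allow inputs and any number of states, but deteriorate with the simulation length. McGoff and Nobel [4, Theorem 2.3] express $W(\theta)$ as a minimum over stationary couplings of the data and the model, and name convergence rates as a further step. The second example in Section 5.2 shows that Theorem 1 does not hold in the generality of either work.

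The usual tool for trajectories with jumps is shadowing, that is, uniform approximation by an exact trajectory. Shadowing holds for hyperbolic systems, but fails even for some tent maps [8]. Our proof compares optimal costs and does not require the whole trajectory to be shadowed.

Several ingredients have precedents. The link between complexity and covering of intervals goes back to Misiurewicz [9]. The separation of a finite covering graph from excursions of low complexity is modeled on Hofbauer's construction [10]. Combining concentration with gluing to obtain rates for subadditive limits is familiar from percolation [11]. The balance behind Theorem 3 is the domain argument of Imry and Ma [12]; see [13] for rigorous results on the random field Ising chain.

## 7 Conclusion

For autonomous models with one state, eliminating the initial state replaces exponential sensitivity by a logarithmic modulus of continuity on $\Theta_+$. On long records, multiple shooting with inexact constraints approximates the original optimal cost with an error of order $1/(\sqrt m+\log(1/\varepsilon))$. Both orders are exact for the logistic map. These results concern globally optimal costs. They do not assert that a local solver finds them or that the resulting estimator is consistent. Models with inputs remain to be studied.

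## Appendix A. Preliminary results

The letters $C$ and $c$ denote positive constants that may change between occurrences. We omit $\theta$ when it is fixed and write $B(x,r)=X\cap[x-r,x+r]$. An *$\varepsilon$-orbit* is a finite sequence in $X$ with $|x_{k+1}-h(x_k)|\le\varepsilon$. An *orbit* is a $0$-orbit. The length of a sequence or time interval is its number of terms.

Put $\xi_k=y_k-\mu$ and

$$\phi(x)=\nu+(g(x)-\mu)^2,\qquad f_k(x)=\phi(x)-2\xi_k(g(x)-\mu).$$

Then $(y_k-g(x))^2=f_k(x)+\xi_k^2-\nu$. The term $\xi_k^2-\nu$ does not depend on $(\theta,x)$, has mean zero, and has time average tending to zero almost surely. We may therefore use $f_k$ as the cost at time $k$.

The variable $\Lambda_k=C(1+|\xi_k|)$ bounds $|f_k|$ and its Lipschitz constants in $x$ and $\theta$. Sums of the $f_k$ over distinct times are $C$-Lipschitz in each $y_k$. So are their finite-valued suprema and infima over families that do not depend on the data. Inequality (2) applies to all these quantities.

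For a closed interval $Q$ with $h^{t'-t}(Q)\supset Q$, define the *loop cost*

$$R_Q(t,t')=\sup_{z'\in Q}\ \min\Big\{\sum_{k=t+1}^{t'}f_k(z_k):\ z\text{ an orbit},\ z_t\in Q,\ z_{t'}=z'\Big\}.$$

Set $R_Q(t,t')=+\infty$ if the inclusion fails. Choosing orbits backward in time gives

$$R_Q(t,t'')\le R_Q(t,t')+R_Q(t',t''). \tag{3}$$

In particular,

$$\min_{x_0}\sum_{k=1}^{jr}f_k(x_k)\le\sum_{i=0}^{j-1}R_Q(ir,ir+r),\qquad\text{and so}\qquad W\le \frac{\mathbb ER_Q(0,r)}r. \tag{4}$$

**Lemma 4.** *Fix $r$ and $C$. Almost surely,*

$$\frac1j\sum_{i=0}^{j-1}\Phi(y_{ir+1},\dots,y_{ir+r})\to\mathbb E\Phi(y_1,\dots,y_r)$$

*uniformly over all $\Phi$ that are $C$-Lipschitz in each argument.*

**Proof.** For one $\Phi$, use (2) and the Borel–Cantelli lemma. After the normalization $\Phi(0)=0$, the class is totally bounded in the uniform norm on $[-M,M]^r$. Clipping the arguments to $[-M,M]$ changes $\Phi$ by at most $C\sum_k(|y_k|-M)_+$. This is a single Lipschitz function, and its mean tends to zero as $M\to\infty$. ∎

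## Appendix B. The main estimate

Fix $\theta$ and a level $w\ge0$. The *gain* of a sequence $x$ on a time interval $I$ is

$$G(I)=\sum_{k\in I}(w-f_k(x_k)).$$

**Proposition 5.** *Let $\gamma>0$ and $D\ge0$. There is a constant $A$, depending only on $\gamma$, $D$, $L$ and the law of the data, with the following property. Suppose that*

*(i) every orbit $z_1,\dots,z_u$, of any length, satisfies $\sum_k\phi(z_k)\ge u(w+\gamma)-D$;*

*(ii) $\mathbb ER_Q(0,r)\ge rw$ for every closed interval $Q\subset X$ and $1\le r\le3n$.*

*Let $Z_n$ be the largest gain of an $e^{-A\sqrt n}$-orbit on a possibly empty subinterval of $[1,n]$. Then $\mathbb EZ_n\le A\sqrt n$.*

We argue by induction on $n$, with $w$ fixed. The proof uses integers $s,q,r_0$, chosen in B.2 and B.3, then an integer $\kappa\ge1$, chosen in B.5, and finally a large integer $A$. Constants denoted by $C$ and $c$ do not depend on $n$, $\kappa$ or $A$.

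Hypothesis (i) bounds $w$, so we may suppose that $|w-f_k|\le\Lambda_k$. Then $\mathbb EZ_n\le n\,\mathbb E\Lambda_1$, and there is nothing to prove unless

$$A\le\sqrt n\,\mathbb E\Lambda_1. \tag{5}$$

We assume (5). By taking $A$ large we can then make $n$ as large as needed. Put $\varepsilon=e^{-A\sqrt n}$.

### B.1 Cells and time scales

The *coarse* and *fine* cells of a point $x$ are

$$Q(x)=B\big(\lfloor qx\rfloor/q,\,2/q\big),\qquad F(x)=B\big(\lfloor nx\rfloor/n,\,2/n\big).$$

There are at most $q+1$ coarse cells, and $B(x,1/q)\subset Q(x)\subset B(x,3/q)$. The same holds for fine cells with $n$ in place of $q$. For large $n$, $F(x)\subset Q(x)$.

A coarse cell $Q$ is a *hub* if $h^r(Q)\supset Q$ for some $1\le r\le r_0$. With $d=r_0!$, every hub satisfies $h^d(Q)\supset Q$.

For coarse cells, let $t(Q,Q')$ be the least $r\ge0$ with $h^r(Q)\supset Q'$, or infinity if there is none. These numbers take at most $(q+1)^2$ values. We can therefore choose

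$$\lambda=(3\kappa)^j\big\lceil\sqrt{n\log A}\,\big\rceil,\qquad 0\le j\le(q+1)^2,$$

so that none of them lies in $(\lambda,3\kappa\lambda]$. Put $\tau=\kappa\lambda$ and define

$$Q\succeq Q'\iff t(Q,Q')\le\lambda\iff t(Q,Q')\le3\tau. \tag{6}$$

This relation is reflexive. It is transitive because $2\lambda\le3\tau$. The *rank* of $Q$ is the number of coarse cells $Q'$ with $Q\succeq Q'$.

For large $A$, (5) gives $\tau\le n/2$, and we also have $\varepsilon L^\tau\le1/n$. Thus every $\varepsilon$-orbit satisfies

$$|x_{i+k}-h^k(x_i)|\le1/n,\qquad 0\le k\le\tau. \tag{7}$$

### B.2 Predictable segments

For times $i<j$ of an $\varepsilon$-orbit $x$, define two relations:

- $i\Rightarrow j$ if every point of $F(x_j)$ is the endpoint of an orbit $z_i,\dots,z_j$ with $z_i\in F(x_i)$ and $|z_k-x_k|\le5L^s/n$ throughout. This relation is transitive.
- $i\to j$ if $Q(x_j)$ is a hub contained in $h^{j-i}(F(x_i))$.

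An $\varepsilon$-orbit $x_i,\dots,x_j$ of length at most $\tau$ has *type 1* if there is no $k\in(i,j]$ with $i\Rightarrow k$. It has *type 2* if there is no such $k$ with $i\to k$. A segment is *predictable* if it has type 1 or is a subsegment of a segment of type 2. These notions do not involve the data.

**Lemma 6.** *Given $\eta,\beta>0$, one can choose $s,q,r_0$, depending only on $\eta,\beta,L$, so that the following holds for large $n$. The predictable segments of length $u$ can be divided into at most $n^3e^{\beta u}$ groups, each of diameter at most $\eta$ in the maximum norm.*

**Proof.** We use the following fact twice. If two closed intervals intersect and the first does not contain the second, then an endpoint of the first lies in the second.

*Type 1.* Index the segment from $0$ and put $z_k=h^k(x_0)$. Starting with $J_0=F(x_0)$, we construct intervals $J_l\ni z_{ls}$ of length at most $4/n$, with $J_{l+1}\subset h^s(J_l)$.

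Suppose $J_0,\dots,J_l$ are given and $k=(l+1)s<u$. Every point of $h^s(J_l)$ is the endpoint of an orbit through $J_0,\dots,J_l$. By (7), this orbit stays within $5L^s/n$ of $x$. Since $0\Rightarrow k$ fails, $h^s(J_l)$ does not contain $F(x_k)$. Both intervals contain $z_k$, so an endpoint $e$ of $h^s(J_l)$ lies within $4/n$ of $z_k$. Set

$$J_{l+1}=h^s(J_l)\cap B(e,4/n).$$

The list $(J_l)$ is determined by $J_0$ and at most $u/s$ binary choices. Segments with the same list differ by at most $6L^s/n$.

*Type 2.* Define restart times and cells by $k_0=0$, $J_0=F(x_0)$ and

$$k_{l+1}=\min\{k>k_l:Q(x_k)\subset h^{k-k_l}(J_l)\},\qquad J_{l+1}=Q(x_{k_{l+1}}).$$

For $l<l'$ we have $J_{l'}\subset h^{k_{l'}-k_l}(J_l)$. Taking $l=0$ shows that none of $J_1,J_2,\dots$ is a hub. Hence no coarse cell is used at two restarts that are at most $r_0$ apart.

Put $\Gamma_k=h^{k-k_l}(J_l)$, where $k_l$ is the last restart at or before $k$. An endpoint of $\Gamma_k$ always lies in $Q(x_k)$, and so within $3/q$ of $x_k$. This is immediate at a restart. At other times, $\Gamma_k$ meets $Q(x_k)$ by (7) but does not contain it.

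For a subsegment of length $u$, record three items:

1. The current cell $J_l$ and the elapsed time $k-k_l$ at its first time. There are at most $(n+q+2)n$ choices.
2. The later restart times and their cells. Counting in windows of length $r_0$, there are at most $(r_0+1)^{(q+1)(u/r_0+1)}$ choices.
3. At its first time and every $s$ steps afterward, an endpoint of $\Gamma_k$ within $3/q$ of $x_k$. There are at most $2^{u/s+1}$ choices.

By (7), segments with the same record differ by at most $8L^s/q$. It remains to choose $s$ with $2^{1/s}\le e^{\beta/2}$, then $q\ge8L^s/\eta$, and then $r_0$ with $(r_0+1)^{(q+1)/r_0}\le e^{\beta/2}$. ∎

### B.3 An event of probability at least one half

Put $u_0=\lceil n^{1/4}\rceil$ and $C_0=2\mathbb E\Lambda_1$. Divide $[1,n]$ into at most $A^2$ consecutive *blocks* of length at most $\lceil n/A^2\rceil$. Let $\Delta(t)$ be the distance from $t$ to the nearest endpoint of a block. Write

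$$Y_Q(t,t')=(t'-t)w-R_Q(t,t').$$

**Lemma 7.** *With probability at least $1/2$, all of the following hold.*

*(E1) $\sum_{k\in I}\Lambda_k\le C_0\max(|I|,u_0)$ for every interval $I\subset[-n,2n]$.*

*(E2) Every predictable segment, placed on an interval $I\subset[1,n]$ with $|I|\ge u_0$, has gain at most $-\gamma|I|/2$.*

*(E3) Every $\varepsilon$-orbit on a subinterval of a block has gain at most $C\lambda$.*

*(E4) For every hub $Q$ and all $1\le t<t'\le3n/2$,*

$$Y_Q(t,t')\le C\lambda+\tfrac\gamma4\big(\Delta(t)+\Delta(t')\big).$$

**Proof.** By (2), (E1) fails with probability at most $Cn^2e^{-cu_0}$.

For (E2), consider a fixed predictable segment of length $u\ge u_0$. By (i) and (7), its expected gain is at most $-\gamma u+D+Cu/n\le-3\gamma u/4$. By (2), the gain exceeds its mean by more than $\gamma u/8$ with probability at most $2e^{-2\beta u}$. Here $\beta>0$ depends only on $\gamma$, $L$ and the law of the data.

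Apply Lemma 6 with this $\beta$ and with $\eta=\gamma/(8C_0)$, and choose one representative of each group. On (E1), gains within a group differ by at most $\gamma u/8$. A union bound over groups and intervals gives (E2), with additional failure probability at most $2n^5e^{-\beta u_0}$.

For (E3), the induction hypothesis bounds the expected maximal gain in a block by

$$A\sqrt{\lceil n/A^2\rceil}\le\sqrt{n+A^2}\le C\sqrt n,$$

where we used (5). By (2), with probability at least $7/8$ none of these at most $A^2$ maxima exceeds its mean by $C\sqrt{n\log A}$.

For (E4), call $a\in[-n,2n]$ an *anchor* if $a=j\lceil\sqrt n\rceil+e$ with $j\in\mathbb Z$ and $0\le e<d$. For anchors $a<a'$, either $Y_Q(a,a')=-\infty$ or, by (ii), its mean is nonpositive. Thus, for $M>0$,

$$\mathbb P\Big(Y_Q(a,a')>M+\tfrac\gamma4\big(\Delta(a)+\Delta(a')\big)\Big)\le2e^{-c(M^2+\Delta(a)^2+\Delta(a')^2)/n}.$$

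There are at most $2A^2$ block endpoints, so the sum of $e^{-c\Delta(a)^2/n}$ over all anchors is at most $CA^2$. The total failure probability over hubs and pairs of anchors is at most $CA^4e^{-cM^2/n}$. This is below $1/8$ for $M=C\sqrt{n\log A}$.

Given $t<t'$, choose anchors $a\le t$ and $a'\ge t'$ within distance $2\sqrt n$, with $a\equiv t$ and $a'\equiv t'$ modulo $d$. Since $h^d(Q)\supset Q$, (3) and (E1) give $Y_Q(a,a')\ge Y_Q(t,t')-C\sqrt n$. This proves (E4). ∎

### B.4 Stretches without walls

A *wall* is a predictable segment of length exactly $\tau$.

**Lemma 8.** *On the event of Lemma 7, every $\varepsilon$-orbit on a subinterval of $[1,n]$ that contains no wall has gain at most $C_1\lambda$. The constant $C_1$ does not depend on $n$, $\kappa$ or $A$.*

**Proof.** The absence of walls has the following consequence. If there is no $k\in(i,j]$ with $i\Rightarrow k$, then $[i,j]$ has length less than $\tau$ and has type 1. The same holds for $\to$ and type 2.

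*Step 1: stages.* At each time, consider the least rank of a hub among the cells $Q(x_k)$ visited so far, with value infinity if there is none. This quantity is nonincreasing. Its level sets divide the time interval into at most $q+2$ *stages*, and it suffices to bound the gain of each by $C\lambda$. The stage with value infinity has type 2, so its gain is at most $C_0u_0$ by (E1) and (E2).

Consider any other stage, with first time $i_0$. The cell $Q_0=Q(x_{i_0})$ is a hub, and no hub visited during the stage has smaller rank. For every such hub $Q$,

$$Q_0\succeq Q\quad\text{implies}\quad Q\succeq Q_0. \tag{8}$$

Indeed, the cells below $Q$ form a subset of those below $Q_0$ and are at least as numerous.

Define *marks* $i_0<i_1<\cdots$ in the stage by taking $i_{l+1}$ to be the first time with $i_l\to i_{l+1}$. The segment from a mark to just before the next one, or to the end of the stage, has type 2 and length less than $\tau$. By (6) and transitivity, $Q_0\succeq Q(x_i)$ at every mark $i$.

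*Step 2: trimming.* If the stage contains no whole block, (E3) gives the required bound. Otherwise let $[t_1,t_2]$ be the union of the blocks it contains. By (E3), the rest of the stage has gain at most $C\lambda$.

Choose a nonempty interval $I=[e_1,e_2]\subset[t_1,t_2]$ maximizing $G(I)+\gamma|I|/4$. Then

$$G([t_1,t_2])\le G([e_1,e_2])-\tfrac\gamma4\big(\Delta(e_1)+\Delta(e_2)\big). \tag{9}$$

We may assume that $G([e_1,e_2])>3C_0u_0$, so this interval has length greater than $3u_0$. By maximality, each prefix or suffix $I'$ of it satisfies

$$G(I')\ge-\gamma|I'|/4. \tag{10}$$

By (E2), no prefix or suffix of length at least $u_0$ is predictable. In particular, there is a mark $i\in[e_1,e_1+u_0)$.

*Step 3: tracking.* Let $a$ be the largest time in $[i,e_2-u_0]$ such that $a=i$ or $i\Rightarrow a$. By transitivity, $[a,e_2-u_0]$ has type 1. If its length $u$ is at least $u_0$, then (10), (E1) and (E2) give

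$$-\gamma(u+u_0)/4\le G([a,e_2])\le-\gamma u/2+C_0u_0.$$

In either case, $e_2-a\le Cu_0$.

The suffix $[a,e_2]$ is not predictable, so $a\to j$ for some $j\in(a,e_2]$. Consequently every point of the hub $Q(x_j)$ is the endpoint of an orbit $z_i,\dots,z_j$ with

$$|z_k-x_k|\le5L^s/n\le1/q,\qquad i\le k\le a. \tag{11}$$

*Step 4: closing the loop.* Let $i'$ be the last mark at or before $a$. The orbits in (11) pass through $Q(x_{i'})$, and $j-i'\le\tau+Cu_0\le3\tau$. Hence

$$Q_0\succeq Q(x_{i'})\succeq Q(x_j).$$

By (8), $Q(x_j)\succeq Q_0\succeq Q(x_i)$. Thus $h^r(Q(x_j))\supset Q(x_i)$ for some $0\le r\le\lambda$.

Every point of $Q(x_i)$ can therefore be reached at time $j+r$ by an orbit that starts in $Q(x_i)$ at time $i$ and satisfies (11). By (E1),

$$Y_{Q(x_i)}(i,j+r)\ge G([e_1,e_2])-C\lambda.$$

The times $i$ and $j+r$ are within $C\lambda$ of $e_1$ and $e_2$, respectively. Combining (E4) with (9) gives $G([t_1,t_2])\le C\lambda$. ∎

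### B.5 Proof of Proposition 5

Choose $\kappa\ge2C_1/\gamma$ and work on the event of Lemma 7. Given an $\varepsilon$-orbit on a subinterval of $[1,n]$, remove a maximal family of disjoint walls, say $l$ of them. At most $l+1$ stretches remain, and none contains a wall. By Lemma 8 and (E2), the total gain is at most

$$(l+1)C_1\lambda-l\gamma\kappa\lambda/2\le C_1\lambda.$$

Hence $\mathbb P(Z_n\le C_1\lambda)\ge1/2$. By (2),

$$\mathbb EZ_n\le C_1\lambda+C\sqrt n\le C_2\sqrt{n\log A},$$

where $C_2$ does not depend on $n$ or $A$. For large $A$ this is at most $A\sqrt n$, which completes the induction. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

Let $U_n(\theta)$ be the infimum of $\mathbb ER_Q(0,r)/r$ over closed intervals $Q$ and $1\le r\le3n$. It is nonincreasing in $n$, and $U_n\ge W$ by (4).

Fix $\theta_0\in\Theta_+$. Put $w_0=W(\theta_0)$ and $4\gamma=\overline W(\theta_0)-w_0$. For some $n_0$, the inequality

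$$\min_{x_0}\mathbb EV_{n_0}(\theta,x_0)>w_0+3\gamma$$

holds at $\theta_0$, and hence on a neighborhood of it. Cutting orbits into pieces of length $n_0$ verifies hypothesis (i) on this neighborhood, for every $w\le w_0+2\gamma$ and with a common $D$.

Let $A$ be the constant of Proposition 5. Let $T_n(\theta)$ be the minimum of $\sum_{k=1}^nf_k(x_k)$ over $e^{-A\sqrt n}$-orbits of $h_\theta$. Taking $w=\min(U_n(\theta),w_0+2\gamma)$ in the proposition gives

$$\mathbb ET_n(\theta)/n\ge\min\big(U_n(\theta),w_0+2\gamma\big)-A/\sqrt n. \tag{12}$$

An orbit of $h_{\theta'}$ is an $L\|\theta-\theta'\|$-orbit of $h_\theta$. Therefore

$$\mathbb ET_n(\theta)/n\le W(\theta')+C\|\theta-\theta'\|\qquad\text{if }L\|\theta-\theta'\|\le e^{-A\sqrt n}. \tag{13}$$

Choose $n_1$ with $A/\sqrt{n_1}\le\gamma/2$, and use (12) and (13) with $\theta'=\theta_0$. On a smaller neighborhood we obtain

$$W(\theta)\le U_{n_1}(\theta)\le w_0+\gamma<\overline W(\theta).$$

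Thus $\Theta_+$ is open. On this neighborhood, (12) and the case $\theta'=\theta$ of (13) give

$$\mathbb ET_n(\theta)/n\ge W(\theta)-A/\sqrt n\qquad(n\ge1), \tag{14}$$

$$U_n(\theta)\le W(\theta)+A/\sqrt n\qquad(n\ge n_1). \tag{15}$$

Both statements remain true when $A$ is increased. By compactness, they hold on $S$ with common $A$ and $n_1$.

Part (b) follows from (14), since $\mathbb ET_N/N\le\mathbb EW_N\le W$.

For (a), combine (13) and (14) with the largest admissible $n$, which is of order $\log^2(1/\|\theta-\theta'\|)$. Then exchange $\theta$ and $\theta'$. If no $n\ge1$ is admissible, the claim follows from the boundedness of $W$.

For (c), fix $n\ge n_1$. The optimal total cost is bounded below by a sum of translates of $T_n(\theta)$, and above by the sums in (4) with $r\le3n$. Incomplete final pieces contribute $o(N)$ almost surely, uniformly in $\theta$. Lemma 4, together with (14) and (15), gives

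$$\limsup_{N\to\infty}\ \sup_{\theta\in S}|W_N(\theta)-W(\theta)|\le A/\sqrt n.$$

Let $n\to\infty$. ∎

### C.2 Proof of Theorem 2

Clearly $W_N^{m,\varepsilon}\le W_N$. The simulated states of a feasible point form an $L\varepsilon$-orbit, and they form an exact orbit on each shooting interval.

Let $n_\varepsilon$ be the largest $n\ge1$ with $L\varepsilon\le e^{-A\sqrt n}$, or zero if there is none. Put $n=\max(m,n_\varepsilon)$, so that

$$\sqrt n\ge c\big(\sqrt m+\log(1/\varepsilon)\big).$$

Cut the record into consecutive pieces of length $n$. On each piece, the states form an $e^{-A\sqrt n}$-orbit. Applying (14) to every piece, including the shorter last one, gives

$$\mathbb EW_N^{m,\varepsilon}\ge W-A/\sqrt n-A/\sqrt N.$$

Since $\mathbb EW_N\le W$, the bound in expectation follows. The almost sure bound follows from the same decomposition, Lemma 4 and Theorem 1(c). ∎

## Appendix D. Proof of Theorem 3

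### D.1 The second iterate

Let $\theta\in[\theta_c,4]$. Put $p=1-1/\theta$, $b=\theta/2-1$ and $X_0=[1-p,p]$. The point $p$ is fixed by $h$. In the coordinate $x=\frac12+bu/\theta$, the interval $X_0$ becomes $[-1,1]$ and $h^2$ becomes

$$P(u)=1-b^2s(2+bs),\qquad s=1-u^2.$$

We have $0.83<b\le1$ and $b^2(2+b)\ge2$, with equality at $\theta_c$. For $u'\in[-1,1]$, the equation $b^2s(2+bs)=1-u'$ therefore has a unique solution $s\in[0,1]$, which is uniformly Lipschitz in $b$. It defines the inverse branches $\psi_\pm(u')=\pm\sqrt{1-s}$, and

$$1-\psi_+(u')\le s\le\frac{1-u'}{2b^2}\le\tfrac34(1-u'). \tag{16}$$

**Covering.** We have $h^2(X_0)\supset X_0$. By (16), $h^{2j}([p-\eta,p])\supset X_0$ whenever $0<\eta\le1/4$ and $j\ge C\log(1/\eta)$. Also, $|h'|>1$ outside $X_0$. Hence both $B(p,\varepsilon)$ and its image contain $[p-\varepsilon/4,p]$, and

$$h^r(B(p,\varepsilon))\supset X_0\qquad\text{for all }r\ge C\big(1+\log(1/\varepsilon)\big). \tag{17}$$

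If $\theta=\theta_c+\delta$, then $P(0)\le-1-c\delta$. Thus $h^2(X_0)\supset[1-p-c\delta,1-p]$ and $h^3(X_0)\supset[p-c\delta,p]$. Treating even and odd $r$ separately gives

$$h^r(X_0)\supset X_0\qquad\text{for all }r\ge C\log(1/\delta). \tag{18}$$

**Tracking.** At $\theta_c$ we have $1+P=b^2u^2(2+b+bs)$ and $P'=4b^2u(1+bs)$. Consequently, for $0<|u|<1$,

$$\frac{P'(u)^2(1-u^2)}{1-P(u)^2}=\frac{16(1+bs)^2}{(2+bs)(2+b+bs)}>2.$$

Both inverse branches at $\theta_c$ therefore contract the metric $|\arcsin u-\arcsin u'|$ by a factor $2^{-1/2}$. In this metric, the branches at $\theta_c+\delta$ differ from them by at most $C\delta^{1/4}$.

Let $x_i,\dots,x_j$ be an orbit at $\theta_c$, with $x_i\in X_0$ and $j-i$ even. Take any $z_j$ in the interval $X_0$ for the parameter $\theta_c+\delta$, where $\delta\ge0$. Pulling $z_j$ back with the same signs gives an orbit at that parameter with $z_i\in X_0$ and

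$$|z_k-x_k|\le C\big(2^{-(j-k)/4}+\delta^{1/4}\big),\qquad i\le k\le j. \tag{19}$$

### D.2 Proof of (a)

Summing the logistic recursion gives $\sum x_k^2=p\sum x_k+\mathcal O(1)$. Hence

$$\sum_k\big(\phi(x_k)-\phi(p)\big)=\Big(\frac{2\mu}p-1\Big)\sum_k(x_k-p)^2+\mathcal O(1).$$

Since $2\mu\ge3/4\ge p$, it follows that $\overline W=\phi(p)$.

For $M>0$, put $\alpha=\mathbb P(v_1\le-M)$. Let $N$ be even and $u_N=1$. Going backward through the even times, set $u_k=\psi_-(u_{k+2})$ if $v_k\le-M$, and $u_k=\psi_+(u_{k+2})$ otherwise. By (16), $\mathbb E(1-u_k)\le8\alpha$. The resulting orbit therefore satisfies $\mathbb E|x_k-p|\le C\alpha$ at all times.

This orbit is independent of $\bar y$ and of the noise at odd times. For even $k<N$ and large $M$,

$$\mathbb E[v_ku_k]=-2\,\mathbb E\big[v_k\mathbf 1_{\{v_k\le-M\}}\big]\,\mathbb E\psi_+(u_{k+2})\ge M\alpha.$$

Since $\mathbb Ef_k(x_k)=\mathbb E\phi(x_k)-2\mathbb E[v_kx_k]$, we obtain $W\le\phi(p)+C\alpha-cM\alpha$. For large $M$ this is less than $\phi(p)$. ∎

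### D.3 The two phases

In this subsection $\theta=\theta_c$. The map exchanges $X_0$ and $X_1=[p,\theta_c/4]$, sending each onto the other. For $i=0,1$, let $H_n^i$ be the minimum of $\sum_{k=1}^nf_k(x_k)$ over orbits with $x_0\in X_i$.

**Lemma 9.** *For all large even $n$, we have $\mathbb E\min(H_n^0,H_n^1)\le nW(\theta_c)-c\sqrt n$.*

**Proof.** Each sequence $\mathbb EH_n^i$ has bounded increments and is superadditive along even $n$. Moreover, $|\mathbb EH^0_{n+1}-\mathbb EH^1_n|\le C$. The two sequences therefore have a common growth rate $w_*$, and $\mathbb EH_n^i\le nw_*$ for even $n$. Also,

$$W\le w_*\le\phi(p)\le\phi(0).$$

We claim that $W=w_*$. From time 1, an arbitrary orbit stays in $[0,1-p)$, at least doubling at each step, until it enters $X_0\cup X_1$. Its cost is thus at least

$$\sum_{k=1}^tf_k(0)+H^i(t,n]-C\max_{k\le n}\Lambda_k$$

for some $t\le n$ and $i\in\{0,1\}$, where $H^i(t,n]$ is the translate of $H^i_{n-t}$. Inequality (2) and a union bound over $t$ and $i$ give $n\,\mathbb EW_n\ge nw_*-o(n)$. This proves the claim.

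Since $2\min(H^0_n,H^1_n)=H^0_n+H^1_n-|H^0_n-H^1_n|$, it remains to prove that $\mathbb E|H_n^0-H_n^1|\ge c\sqrt n$.

Put $\widetilde H^i=H_n^i-\sum_{k=1}^nf_k(p)$. Decompose the noise as

$$v_k=v_k^\perp+\zeta(-1)^k/\sqrt n,$$

where $\zeta\sim\mathcal N(0,\sigma^2)$ is independent of $(v^\perp,\bar y)$. For an orbit starting in $X_0$, the sum $\sum(f_k(x_k)-f_k(p))$ is affine in $\zeta$ with slope $2n^{-1/2}\sum|x_k-p|$. For an orbit starting in $X_1$, the slope is the negative of this expression. Hence $\widetilde H^0$ is nondecreasing in $\zeta$, and $\widetilde H^1$ is nonincreasing.

By D.2, $\mathbb E\widetilde H^0\le-cn$. Inequality (2) and Markov's inequality show that, for suitable constants, the event

$$\mathcal G=\Big\{\widetilde H^0\le-cn,\ \ \sum_{k=1}^n\Lambda_k^2\le Cn\Big\}$$

has probability at least $3/4$. On $\mathcal G$, a minimizer for $H_n^0$ satisfies $\sum\Lambda_k|x_k-p|\ge cn$. Cauchy–Schwarz then gives $\sum|x_k-p|\ge c'n$.

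Fix $(v^\perp,\bar y)$. If $\mathcal G$ holds at $\zeta'$ and $\zeta<\zeta'$, using the minimizer at $\zeta'$ as a competitor at $\zeta$ gives

$$(H_n^0-H_n^1)(\zeta')-(H_n^0-H_n^1)(\zeta)\ge2c'\sqrt n\,(\zeta'-\zeta).$$

The set of $\zeta$ for which $\mathcal G$ holds and $|H_n^0-H_n^1|\le\eta\sqrt n$ therefore has diameter at most $\eta/c'$. For a small constant $\eta$, its Gaussian measure is at most $1/4$. Thus $|H_n^0-H_n^1|>\eta\sqrt n$ with probability at least $1/2$. ∎

### D.4 Proof of (b) and (c)

Let $\ell\ge1$ be the threshold in (18) for part (b), or in (17) for part (c), rounded up to an integer. Let $n>4\ell$ be large and even, and let $x$ be an orbit at $\theta_c$ attaining $\min(H_n^0,H_n^1)$. Choose

$$i\in\{\ell,\ell+1\},\qquad j\in\{n-\ell-1,n-\ell\}$$

with the parity at which its phase is $X_0$.

For (b), work at $\theta_c+\delta$ and take any $z_n\in X_0$. Pull it back to $z_j\in X_0$ by (18), then to $z_i\in X_0$ by (19), and then to $z_0\in X_0$ by (18). The distances $|z_k-x_k|$ are bounded by deterministic numbers whose sum is at most $C\ell+Cn\delta^{1/4}$. By (4) and Lemma 9,

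$$W(\theta_c+\delta)\le\frac{\mathbb ER_{X_0}(0,n)}n\le W(\theta_c)-\frac c{\sqrt n}+\frac{C\ell}n+C\delta^{1/4}.$$

Take $n=C_3\ell^2$, where $C_3$ is a large even constant. Since $\ell$ is of order $\log(1/\delta)$, this proves (b).

For (c), work at $\theta_c$ and put $z_j=\dots=z_n=p$. Pull back to $z_i\in X_0$ by (19), and then to $z_0\in B(p,\varepsilon)$ by (17). The expected cost of this orbit is at most

$$nW(\theta_c)-c\sqrt n+C\ell.$$

Let $n$ be the least multiple of $2m$ that exceeds $C_3\ell^2$. Repeat the construction on consecutive pieces of length $n$, and stay at $p$ on an incomplete last piece. Each piece ends at $p$ and the next starts within $\varepsilon$ of $p$, at a shooting node. The result is feasible, so

$$\limsup_{N\to\infty}\mathbb EW_N^{m,\varepsilon}(\theta_c)\le W(\theta_c)-\frac{c}{2\sqrt n}.$$

Finally, $\sqrt n\le C(\sqrt m+\log(1/\varepsilon))$, which proves (c). ∎

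## References

[1] L. Ljung, "Convergence analysis of parametric identification methods," *IEEE Transactions on Automatic Control*, vol. 23, pp. 770–783, 1978.

[2] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre, "On the smoothness of nonlinear system identification," *Automatica*, vol. 121, 109158, 2020.

[3] H. G. Bock and K.-J. Plitt, "A multiple shooting algorithm for direct solution of optimal control problems," *IFAC Proceedings Volumes*, vol. 17, pp. 1603–1608, 1984.

[4] K. McGoff and A. B. Nobel, "Variational analysis of inference from dynamical systems," arXiv:1601.05033, 2016.

[5] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Annals of Statistics*, vol. 48, 2020.

[6] J. D. Schiller and M. A. Müller, "Turnpike properties in nonlinear system identification," arXiv:2609.02071, 2026.

[7] J.-R. Chazottes and S. Gouëzel, "Optimal concentration inequalities for dynamical systems," *Communications in Mathematical Physics*, vol. 316, 2012.

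[8] E. M. Coven, I. Kan, and J. A. Yorke, "Pseudo-orbit shadowing in the family of tent maps," *Transactions of the American Mathematical Society*, vol. 308, 1988.

[9] M. Misiurewicz, "Horseshoes for mappings of the interval," *Bulletin de l'Académie Polonaise des Sciences*, vol. 27, 1979.

[10] F. Hofbauer, "On intrinsic ergodicity of piecewise monotonic transformations with positive entropy," *Israel Journal of Mathematics*, vol. 34, 1979.

[11] K. S. Alexander, "Approximation of subadditive functions and convergence rates in limiting-shape results," *Annals of Probability*, vol. 25, 1997.

[12] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Physical Review Letters*, vol. 35, 1975.

[13] O. Collin, G. Giacomin, and Y. Hu, "The random field Ising chain domain-wall structure in the large interaction limit," *Annales Henri Lebesgue*, vol. 9, pp. 321–369, 2026.
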